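# Active $k$-Prognosis of Modular Discrete-Event Systems with Observable Global Synchronization: Decidable for $k=0$, Undecidable for $k\ge 1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-event system is $k$-prognosable if an observer can tell, $k$ observations before any fault, that a fault is inevitable. Hu, Miao, Komenda, and Li study the enforcement of this property for arbitrary $k$ in monolithic plants, but only for $k=0$ in modular plants. This paper asks whether that restriction is inherent. We consider products of finite automata without unobservable cycles whose shared events are observable and common to all modules. The task is to find local supervisors that make the product live and $k$-prognosable. For $k=0$, their existence is decidable in doubly exponential time, and finite-state supervisors suffice. For every $k\ge1$, their existence is $\Sigma^1_1$-complete, and it is $\Sigma^0_1$-complete if they must be finite-state. Hardness holds for two modules that share two events and hide nothing but their faults. Decidability returns for all $k$ if at most one event is shared, or if each alarm must be raised by one module from its own observations.

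## I. Introduction

Fault prognosis aims to announce a fault of a discrete-event system (DES) before it happens, without false alarms [2]. An announcement is useful only if it leaves time to react. This motivates $k$-prognosability, which demands a warning $k$ observations in advance [1], [3]. In the decentralized variant, called coprognosability, the alarm must come from one of several local observers [4], [5].

A plant that lacks such a property may acquire it under supervision, as first proposed for diagnosis in [6]. For a single supervisor, Haar et al. [7] show that active prognosis is EXPTIME-complete, and their framework includes a prescribed warning time. More general prediction properties are enforced in [8], again by a single supervisor.

Hu, Miao, Komenda, and Li [1] initiate active prognosis for modular DESs, where each module has its own supervisor. Their monolithic construction is formulated for every $k$. Their modular construction, which makes each module prognosable separately, is confined to $k=0$, and it does not decide whether suitable local supervisors exist. This raises the following question:

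*Is advance warning an obstacle to modular synthesis itself, or only to that construction?*

Distributed synthesis is undecidable in general [9]–[13], and so is decentralized prognosis under certain fusion rules [14]. Those reductions correlate the private observations of two agents through a freely chosen global plant or specification. Neither is available here: the plant is a product, every supervisor sees every synchronization, and the specification is fixed. Indeed, the problem turns out to be decidable for $k=0$. We show that one step of warning supplies the missing correlation.

All results concern plants without unobservable cycles whose shared events are observable and common to all modules, and all require a live closed loop. The contributions are as follows.

1. We give a complete synthesis algorithm for three cases: $k=0$; arbitrary $k$ with at most one shared event; and arbitrary $k$ with local alarms. It produces finite-state supervisors, in doubly exponential time for fixed $k$ (Theorem 1).
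2. For every $k\ge1$, we prove that the problem is $\Sigma^1_1$-complete, already with two modules and two shared events. Its finite-state version is $\Sigma^0_1$-complete (Theorem 2).
3. We deduce that some plants can be made $k$-prognosable only by noncomputable local supervisors, and that no algorithm distinguishes a best warning time of zero from an arbitrarily large one (Corollary 1).

The algorithm draws on the common-information view of decentralized control [15], on the pruning of run trees [16], and on commitments about future behavior, as in [8]. The reduction uses the idea of [9], [10] of comparing two agents on neighboring private inputs. What is new in it is that the prognosis requirement selects the inputs to be compared.

Section II states the problem, and Section III characterizes its solutions. Section IV treats the decidable cases, Section V proves undecidability, and Section VI concludes.

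## II. Preliminaries and Concepts

### A. Modular plants

A modular plant is a synchronous product $G=\|_{i=1}^l G_i$ of deterministic finite automata (DFAs) $G_i=(Q_i,\Sigma_i,\delta_i,q_{0,i})$ with partial transition functions. Its alphabet $\Sigma=\bigcup_i\Sigma_i$ contains observable events $\Sigma_o$, controllable events $\Sigma_c$, and faults $\Sigma_f\subseteq\Sigma\setminus\Sigma_o$. The events in $\Sigma_s=\bigcup_{i\ne j}(\Sigma_i\cap\Sigma_j)$ are *shared*, and the others are *private*.

We write $P$, $P_i$, and $\pi$ for the projections onto $\Sigma_o$, $\Sigma_i$, and $\Sigma_s$, and put $\Sigma_{i,o}=\Sigma_i\cap\Sigma_o$. A string is *non-faulty* if it contains no fault. Every string counts as a prefix and an extension of itself. Throughout, we assume:

> **(A1)** No module has a cycle of unobservable events.
>
> **(A2)** Every shared event is observable and belongs to every $\Sigma_i$.

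For two modules, (A2) only says that shared events are observable. Under (A1) and (A2), each observation is produced by finitely many strings of $G$.

### B. Local supervisors

Let $\Gamma_i=\{\gamma\mid\Sigma_i\setminus\Sigma_c\subseteq\gamma\subseteq\Sigma_i\}$. A *local supervisor* is a map $S_i:\Sigma_{i,o}^*\to\Gamma_i$. It is *finite-state* if a Moore machine computes it. The local closed loop $K_i$ contains $\varepsilon$, and it contains $s\sigma$ if and only if $s\in K_i$, $s\sigma\in L(G_i)$, and $\sigma\in S_i(P(s))$.

The global closed loop is $K=\|_iK_i$. It is *live* if each of its strings has a proper extension in $K$. The controllable and normal closed loops considered in [1] correspond to the special case $\Sigma_c\subseteq\Sigma_o$.

### C. The synthesis problem

**Definition 1** ($k$-prognosability [1]). The language $K$ is *$k$-prognosable* if every $s\in K\cap\Sigma^*\Sigma_f$ has a prefix $s'$ with $|P(s)|-|P(s')|=k$ and the following property. For each non-faulty $t\in K$ with $P(t)=P(s')$, the non-faulty extensions of $t$ in $K$ have bounded length. ⋄

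**Definition 2** ($k$-coprognosability, cf. [4], [5]). The language $K$ is *$k$-coprognosable* if the same holds with $P(t)=P(s')$ replaced by $P_iP(t)=P_iP(s')$, for some index $i$ that may depend on $s$. ⋄

A tuple $(S_1,\dots,S_l)$ is a *$k$-solution* if $K$ is live and $k$-prognosable. It is a *$k$-solution with local alarms* if $K$ is live and $k$-coprognosable. Liveness is a standing hypothesis of the definition in [1]. Without it, disabling every controllable event would be a solution whenever one exists.

**Remark 1.** The problem cannot be solved module by module. If $L(G_1)=\overline{fa^*}$ and $L(G_2)=b^*$, with no shared events and $f$ a fault, then both modules are $0$-prognosable. Their product is not, because $G_2$ may run forever. Hence [1, Prop. 8] needs a further hypothesis. We use only definitions from [1].

## III. Characterization of Central and Local Alarms

Fix local supervisors. Let $O_i=P(K_i)$. Let $N_i$ and $N$ be the prefix-closed sets of observations of the non-faulty strings of $K_i$ and $K$, respectively.

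**Lemma 1** (Gluing). *If the strings $s_i\in\Sigma_i^*$ have the same projection under $\pi$, then some $s\in\Sigma^*$ satisfies $P_i(s)=s_i$ for all $i$. If $w\in\Sigma_o^*$ and $P(s_i)=P_i(w)$ for all $i$, then $s$ can be chosen with $P(s)=w$.*

*Proof.* For the first claim, concatenate the private blocks that lie between the same two shared events. For the second, insert each unobservable block of $s_i$ into $w$, just before the observable event that follows it in $s_i$, or at the end if there is none. These blocks are private by (A2). ∎

In particular, $P(K)=\|_iO_i$ and $N=\|_iN_i$. We use three notions.

- A word $w\in\Sigma_o^*$ is *doomed* if it has finitely many extensions in $N$.
- A word $u\in\Sigma_{i,o}^*$ is *alarming* for module $i$ if every $w\in\Sigma_o^*$ with $P_i(w)=u$ is doomed.
- A word $w$ is *$j$-critical* if there is $stf\in K$ with $st$ non-faulty, $f\in\Sigma_f$, $P(s)=w$, and $|P(t)|\le j$. No word is $(-1)$-critical.

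An infinite word is *healthy* if all its prefixes lie in $N$. By König's lemma, $w$ is doomed exactly when no healthy infinite word extends it.

**Lemma 2.** *The language $K$ is $k$-prognosable if and only if $\varepsilon$ is not $(k-1)$-critical and every $k$-critical word is doomed. It is $k$-coprognosable if and only if $\varepsilon$ is not $(k-1)$-critical and every $k$-critical word $w$ has an alarming projection $P_i(w)$.*

*Proof.* Let $W$ be the set of doomed words in the first case, and the set of words with an alarming projection in the second. In both cases, $W$ is closed under extension.

Since each observation is produced by finitely many strings, the respective definition says the following. For every fault-ending $s\in K$, we have $|P(s)|\ge k$, and deleting the last $k$ letters of $P(s)$ gives a word of $W$. By closure under extension, it suffices to consider strings $s$ that end with their first fault.

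For these strings, the length condition says that $\varepsilon$ is not $(k-1)$-critical. The $k$-critical words are exactly those obtained by deleting at most $k$ final letters from such a $P(s)$. Closure under extension gives the claim. ∎

Thus a $k$-solution is also a $j$-solution for every $j\le k$.

**Proposition 1.** *Every $k$-coprognosable closed loop is $k$-prognosable. The converse holds for $k=0$.*

*Proof.* The first claim is immediate from Lemma 2. For the converse, let $w$ be $0$-critical. Then $sf\in K$ for a non-faulty $s$ with $P(s)=w$ and a fault $f$, which is private to some module $i$.

Let $w'\in N$ satisfy $P_i(w')=P_i(w)$. Glue $P_i(s)$ with non-faulty strings of the other modules that produce the observations $P_j(w')$. This gives a non-faulty $s'$ with $P(s')=w'$ and $s'f\in K$. So $w'$ is $0$-critical, and therefore doomed. Words outside $N$ are trivially doomed. Hence $P_i(w)$ is alarming. ∎

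**Example 1.** The converse fails for $k=1$. For $i=1,2$, let $L(G_i)$ be the prefix closure of
$$(a_i\,e\,f_i+a_i\,g_{3-i}+b_i\,g_1+b_i\,g_2)\,c^*,$$
where only the faults $f_i$ are unobservable. The uncontrolled product is live. Its $1$-critical words are $a_1a_2$, $a_2a_1$, and their extensions by $e$. All are doomed, so the product is $1$-prognosable. However, $a_1b_2$ and $b_1a_2$ are not doomed, so neither $a_1$ nor $a_2$ is alarming. An alarm is due, although neither module knows it. ■

## IV. Existence and Synthesis of Finite-State Supervisors

We show that, in three cases, a supervisor needs to remember only the shared history and a bounded amount of private information. Synthesis then becomes a game of perfect information.

### A. Types and schemes

A *flagged state* of $G_i$ is a pair in $Q_i\times\{0,1\}$, where the flag is set by a fault and never reset. For a set $X$ of flagged states, let $X\sigma$ be its image under the event $\sigma$. Let $\mathrm{cl}_\gamma(X)$ be its closure under the unobservable events in $\gamma$.

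**Definition 3** (Type). A *type* of module $i$ is a triple $(X,\lambda,b)$. Here $X$ is a set of flagged states, $\lambda:\Sigma_{i,o}^{\le k}\to\Gamma_i$ lists the control decisions for the next $k$ observations, and $b$ is a bit.

- The type is *initial* if $X=\mathrm{cl}_{\lambda(\varepsilon)}(\{(q_{0,i},0)\})$.
- An event $\sigma\in\Sigma_{i,o}$ is *active* at the type if $\sigma\in\lambda(\varepsilon)$ and $X\sigma\ne\emptyset$.
- For active $\sigma$, a type $(X',\lambda',b')$ is a *$\sigma$-successor* if $X'=\mathrm{cl}_{\lambda'(\varepsilon)}(X\sigma)$, $b'\ge b$, and $\lambda'(v)=\lambda(\sigma v)$ whenever $|v|<k$. ⋄

A *typing* is a partial map $\tau_i$ from $\Sigma_{i,o}^*$ to types, subject to two conditions. First, $\tau_i(\varepsilon)$ is initial. Second, $\tau_i(u\sigma)$ is defined exactly when $\tau_i(u)$ is defined and $\sigma$ is active at it, and it is then a $\sigma$-successor of $\tau_i(u)$.

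A typing induces a supervisor by $S_i(u)=\lambda(\varepsilon)$, where $\tau_i(u)=(X,\lambda,b)$; other values are irrelevant. Conversely, a supervisor $S_i$ and an extension-closed set $A_i\subseteq\Sigma_{i,o}^*$ give a typing on $O_i$ with the same closed loop. Take for $X$ the flagged states reached in $K_i$ with observation $u$, let $\lambda(v)=S_i(uv)$, and let $b=1$ if and only if $u\in A_i$.

A tuple of types $((X_i,\lambda_i,b_i))_{i=1}^l$ is called:

- *healthy* if every $X_i$ contains a state with flag $0$;
- *blocking* if, at some element of $\prod_iX_i$, no event of $G$ is possible under the patterns $\lambda_i(\varepsilon)$;
- *$j$-critical*, for $j\le k$, if from some element of $\prod_iX_i$ with all flags $0$, the plant supervised by the maps $\lambda_i$ can execute a fault after at most $j$ observable events.

**Lemma 3.** *Let $K$ be induced by typings $\tau_1,\dots,\tau_l$. For $w\in P(K)$, the tuple $\tau(w)=(\tau_i(P_i(w)))_i$ is defined. It is healthy if and only if $w\in N$. It is blocking if and only if some string of $K$ with observation $w$ has no proper extension in $K$. For $j\le k$, it is $j$-critical if and only if $w$ is.*

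*Proof.* Induction on $|u|$ shows that $\tau_i$ has domain $O_i$, and that the set $X$ in $\tau_i(u)=(X,\lambda,b)$ consists of the flagged states reached with observation $u$. Induction on $|v|$ gives $\lambda(v)=S_i(uv)$ whenever $|v|\le k$ and $uv\in O_i$. By Lemma 1, the tuples of flagged states reached with observation $w$ form exactly $\prod_iX_i$. The three claims follow. ∎

**Definition 4** (Scheme). A *table* for module $i$ specifies an initial type and, for each type and each event $\sigma$ active at it, a $\sigma$-successor. A *scheme* $\Theta$ assigns to each $\rho\in\Sigma_s^*$ one table per module. It generates typings as follows: $\tau_i(\varepsilon)$ is read from $\Theta(\varepsilon)$, and $\tau_i(u\sigma)$ is the entry for $(\tau_i(u),\sigma)$ in $\Theta(\pi(u\sigma))$. ⋄

Consider the following conditions on a scheme and its closed loop.

- **(W0)** The tuple $\tau(\varepsilon)$ is not $(k-1)$-critical, and no $\tau(w)$ is blocking.
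- **(W1)** No healthy infinite word has a prefix whose tuple is $k$-critical.
- **(W2)** Every $k$-critical $\tau(w)$ contains a bit $1$, and no healthy infinite word has a prefix whose tuple contains a bit $1$.

By Lemmas 2 and 3, (W0) and (W1) give a $k$-solution. Conditions (W0) and (W2) give a $k$-solution with local alarms, because every local observation with bit $1$ is then alarming.

### B. Merging observations of the same type

Start with arbitrary supervisors and extension-closed sets $A_i$, and let $\tau_i$ be their typings. In this subsection, $O_i$, $N_i$, and $N$ refer to this *original* closed loop.

For $\rho\in\Sigma_s^*$, we define a set $C_i(\rho)$ of *candidates* and a finite set $U_i(\rho)$ of *representatives*, by induction on $\rho$. For $e\in\Sigma_s$, put
$$C_i(\varepsilon)=\{u\in O_i\mid\pi(u)=\varepsilon\},\qquad C_i(\rho e)=\{uev\in O_i\mid u\in U_i(\rho),\ \pi(v)=\varepsilon\}.$$
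In the second set, $u$ is called the *parent* of $uev$. For each type occurring in $C_i(\rho)$, the set $U_i(\rho)$ contains one candidate of that type with least *rank*. Ranks are pairs over $\mathbb N\cup\{\infty\}$, ordered lexicographically, and are specified below. Write $\mathrm{rep}(u)$ for the representative with the same type and shared projection as the candidate $u$.

The *merged scheme* has initial types $\tau_i(\varepsilon)$. For each representative $u$ and each $u\sigma\in O_i$, its entry for $(\tau_i(u),\sigma)$ in $\Theta(\pi(u\sigma))$ is $\tau_i(u\sigma)$. This is unambiguous, since $\sigma$, $\pi(u\sigma)$, and $\tau_i(u)$ determine $u$. The remaining entries are arbitrary.

To each local observation $x$ of the merged closed loop, attach a representative by
$$\hat\varepsilon=\mathrm{rep}(\varepsilon),\qquad \widehat{x\sigma}=\mathrm{rep}(\hat x\sigma).\tag{1}$$

**Lemma 4.** *The word $\hat x$ is well defined and lies in $U_i(\pi(x))$. Its original type equals the merged type of $x$. Consequently, for every global observation $w$ of the merged closed loop, the representatives $\widehat{P_i(w)}$ glue to an original observation $\hat w$ with the same tuple of types.*

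*Proof.* Use induction on $|x|$. If $x\sigma$ is a merged observation, then $\sigma$ is active at $\tau_i(\hat x)$. Hence $\hat x\sigma\in O_i$, and this word is a candidate. Its type is the relevant table entry. The last claim follows from Lemma 1, since all the representatives have shared projection $\pi(w)$. ∎

Merging a solution therefore gives (W0). The difficulty is that merging may create new healthy infinite words, and the ranks are chosen to control these.

Let $h(u)\in\mathbb N\cup\{\infty\}$ be the number of words $v$ with $\pi(v)=\varepsilon$ and $uv\in N_i$. For a private event $\sigma$,
$$u\in N_i\ \text{ and }\ h(u)<\infty\quad\Longrightarrow\quad h(u\sigma)<h(u).\tag{2}$$

**Proposition 2.** *If a $k$-solution with local alarms exists, then some scheme satisfies (W0) and (W2).*

*Proof.* Let $A_i$ be the set of alarming words of module $i$. Let $r(u)$ be the length of the shortest prefix of $u$ in $A_i$, or $\infty$ if there is none. Merge with the rank $(r(u),h(u))$. Lemmas 2–4 give (W0) and the first half of (W2). Since $r(u\sigma)\le r(u)$, the value of $r$ never increases along (1).

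Suppose that the merged closed loop has a healthy infinite word along which the bit of some module $j$ becomes $1$. The bit then stays $1$. All representatives attached to prefixes of this word lie in the sets $N_i$.

*Case 1: the word has finitely many shared events.* Consider the prefixes after the last shared event and after the bit has become $1$. Some module $i$ moves infinitely often, while its representatives stay in one finite set $U_i(\rho)$. If all of them had finite $h$, their ranks would strictly decrease at each move, by (1) and (2). This is impossible.

So at one such prefix $w$, the representative of module $i$ has $h=\infty$. Then $\hat w$ has infinitely many extensions in $N$. This contradicts $P_j(\hat w)\in A_j$.

*Case 2: the word has infinitely many shared events.* Let $\rho_n$ consist of the first $n$ of them. Let $u_{i,n}\in U_i(\rho_n)$ be the representative of module $i$ at some prefix with shared projection $\rho_n$.

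Under the parent relation, the sets $U_i(\rho_n)$ are the finite levels of a forest. König's lemma gives a branch $v_{i,0},v_{i,1},\dots$ in which every node is an ancestor of infinitely many $u_{i,m}$. Thus $v_{i,n}\in N_i$ and $\pi(v_{i,n})=\rho_n$.

There is a finite $r_0$ with $r(u_{j,m})\le r_0$ for all large $m$. Since $|v_{j,r_0}|\ge r_0$, it follows that $v_{j,r_0}\in A_j$. Glue the words $v_{i,r_0}$ into $w\in N$. For each $n>r_0$, gluing the remaining suffixes of the words $v_{i,n}$ extends $w$ to a word of $N$ with $n$ shared events. So $w$ is not doomed, although $P_j(w)\in A_j$. This is again a contradiction. ∎

**Proposition 3.** *If $|\Sigma_s|\le1$ and a $k$-solution exists, then some scheme satisfies (W0) and (W1).*

*Proof.* Call $|\pi(u)|$ the *level* of $u$. Local observations of equal level can now always be glued. Let $A_i$ consist of the words with finitely many extensions in $N_i$. With $v$ ranging over the extensions of $u$ in $N_i$, put
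$$m(u)=\sup_v|\pi(v)|,\qquad d(u)=\min\{|\pi(v)|\ :\ h(v)=\infty\},$$
where $\sup\emptyset=0$ and $\min\emptyset=\infty$. Under extension, $m$ does not increase and $d$ does not decrease. On $A_i$, we have $m<\infty$ and $d=\infty$.

At level $n$, choose the representatives in two stages. First, in all modules, choose those with bit $1$, using the rank $(m(u),h(u))$. Let $T_n$ be an integer exceeding $m(u)$ for all representatives $u$ with bit $1$, in all modules, at levels at most $n$. Then choose those with bit $0$, using the rank
$$\bigl(\max\{T_n-d(u),0\},\ h(u)\bigr).$$

Lemma 4 gives (W0). Suppose that a healthy infinite word of the merged closed loop has a prefix $w$ with a $k$-critical tuple. Let $u_1,\dots,u_l$ be the representatives at $w$. Then $\hat w$ is $k$-critical in the original closed loop, and hence doomed.

Put $D=\min_i d(u_i)$. We claim that $M:=m(u_j)<D$ for some $j$. Suppose instead that $m(u_j)\ge D$ for all $j$.

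- If $D<\infty$, every $u_j$ has an extension of level $D$ in $N_j$, and one of these can be chosen with $h=\infty$.
- If $D=\infty$, every $u_j$ has extensions in $N_j$ of every higher level.

In both cases, gluing shows that $\hat w$ is not doomed. This proves the claim.

Moreover, $u_j\in A_j$. Otherwise, König's lemma would give an infinite branch from $u_j$ in $N_j$ with at most $M$ shared events, forcing $d(u_j)\le M<D$. Hence $T_n>M$ at the level of $w$ and at all later levels $n$.

Now follow the infinite word beyond $w$. The representatives of module $j$ keep bit $1$, and their value of $m$ does not increase. So the level never exceeds $M$.

Next, the representatives of every module keep $d>M$. Indeed, $d(u)>M$ implies $d(u\sigma)>M$. If $\mathrm{rep}(u\sigma)$ has bit $1$, its value of $d$ is $\infty$. Otherwise, its first rank component is at most that of $u\sigma$, which is less than $T_n-M$. So its value of $d$ again exceeds $M$.

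All these representatives thus have level at most $M$ and $d>M$, so they have finite $h$. After the last shared event, some module moves infinitely often, and its bit is eventually constant. From then on its rank strictly decreases at each move, by (1), (2), and the monotonicity of $m$ and $d$. This is impossible in a finite set of representatives. ∎

### C. Synthesis

We use two standard facts. A nondeterministic Büchi automaton with $n$ states can be converted to a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [17]. A parity game with $E$ edges and $O(n)$ priorities can be solved in time $E^{O(n)}$, with positional winning strategies [18].

**Theorem 1.** *Fix $k$. For plants satisfying (A1) and (A2), the following are decidable in doubly exponential time:*

1. *the existence of a $k$-solution with local alarms;*
2. *the existence of a $k$-solution, provided that $k=0$ or $|\Sigma_s|\le1$.*

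*In each case, if a solution exists, then a finite-state one exists and can be computed.*

*Proof.* By Propositions 1–3, it suffices to search for a scheme satisfying (W0) and (W2), or (W0) and (W1), as appropriate. Module $i$ has at most $2^{2|Q_i|+|\Sigma_i|(|\Sigma_i|+1)^k+1}$ types. So there are exponentially many tuples of types and doubly exponentially many tuples of tables. If $\Sigma_s=\emptyset$, a scheme is a single tuple of tables, and we test each one by graph search.

Otherwise, consider the game in which a controller chooses tuples of tables and an opponent chooses shared events, producing a play $\Theta_0e_1\Theta_1e_2\cdots$. Schemes are exactly the strategies of the controller. A violation of (W0), (W1), or (W2) is witnessed by one finite or infinite observation. The controller loses a play if there is a witness whose shared projection is $e_1e_2\cdots$ or a prefix of it.

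A Büchi automaton can guess this witness while reading the play. It stores the current tuple of types, together with a flag recording whether a $k$-critical tuple (for (W1)) or a bit $1$ (for (W2)) has occurred. One transition simulates a shared event and finitely many private events.

The automaton moves to an accepting sink when it finds a finite violation. It also does so when, with the flag set, it finds a cycle of healthy tuples under private events in the current tables. Its other accepting states are the healthy tuples with the flag set.

This automaton has exponentially many states and recognizes the lost plays. Determinizing it and solving the parity game takes doubly exponential time. If the controller wins, we obtain a finite-state scheme. Supervisor $i$ implements it by storing the memory of the scheme, which is updated on shared events, and its own current type. ∎

## V. Undecidability of Modular Active $k$-Prognosis

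In Example 1, a pair of private events creates an obligation that neither supervisor can recognize. We now use such obligations to check a computation.

### A. Computations as words

A computation of a nondeterministic Turing machine $\mathcal M$ is *recurring* if it visits a designated state $p_*$ infinitely often. Deciding whether $\mathcal M$ has a recurring computation from the blank tape is $\Sigma_1^1$-complete [19]. In particular, the problem lies outside the arithmetical hierarchy.

We use one tape, infinite to the right, and allow stationary moves. We let $\mathcal M$ maintain a right end marker and overwrite each newly visited cell regardless of its content. The existence of a recurring computation is then independent of the initial tape content.

A *configuration* is a finite word over a cell alphabet $\Delta$ in which exactly one cell carries the head and the state. A *row* is a word over $\Delta^2$ whose first and second tracks are configurations related by one step of $\mathcal M$. It is *initial* if its first track has the head on the first cell, in the initial state. Rows and initial rows form regular languages.

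Let $\Lambda=\Delta^2\cup\{\#\}$. A letter is *starred* if its first component carries $p_*$. Put
$$V=\{(\#,\#)\}\cup\{((x,y),(y,z))\mid x,y,z\in\Delta\}.$$

**Definition 5** (Log). A word $a_0a_1\cdots\in\Lambda^\omega$ is a *log* if the following hold.

- **(L1)** Each finite prefix is a prefix of some word $\#y_0\#y_1\cdots\#y_n$, where the $y_j$ are rows and $y_0$ is initial.
- **(L2)** Infinitely many letters are starred.
- **(L3)** For all $j$, $(a_j,a_{\nu(j)})\in V$. Here $\nu(j)=j+p'-p$, where $p\le j<p'$ and $p,p'$ are consecutive positions of $\#$. ⋄

A row has at most one starred letter. So (L1) and (L2) imply that $\#$ occurs infinitely often, and $\nu$ is defined. We have $\nu(j)\ge j+2$. If $a_j=\#$, then $\nu(j)$ is the next position of $\#$. Otherwise, $\nu(j)=\nu(j-1)+1$.

**Lemma 5.** *A log exists if and only if $\mathcal M$ has a recurring computation. If some recurring computation eventually cycles through finitely many configurations, then an ultimately periodic log exists.*

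*Proof.* Condition (L3) says that the second track of each row is a prefix of the first track of the next. The added cells carry no head and have not been visited. So a log describes a computation on some initial tape, which is recurring by (L2).

Conversely, list the steps of a recurring computation in sufficiently long tape windows of nondecreasing length. In the cyclic case, use a constant length. ∎

### B. Construction of the modules

Given $\mathcal M$ and an integer $\kappa\ge1$, we build a plant $G(\mathcal M,\kappa)=G_1\|G_2$. The shared events are $\mathsf{tick}$ and $\mathsf{test}$. Each module has private copies of:

- the *inputs* $\mathsf{skip}$, $\mathsf{mark}$, and $\mathsf{watch}$;
- the *outputs* $(a,\beta)\in\Lambda\times\{0,1\}$;
- one fault.

Only outputs are controllable, and only faults are unobservable. The intention is that both supervisors print the same log, one letter per round. A supervisor that receives $\mathsf{mark}$ in round $j$ should also point at position $\nu(j)$ by choosing $\beta=1$ there.

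**Records.** Each round $n=0,1,\dots$ of a module begins with an arbitrary input, followed by an arbitrary output $(a,\beta)$. The module then updates a finite *record*. The record contains the letter $a$, the state of a complete DFA checking (L1) on the letters output so far, a stored letter $c$, an age $g\in\mathbb Z_3$, and a mode. The mode is *idle* before round $0$ and evolves as follows.

| Previous mode | Mode in the current round |
|---|---|
| idle | idle, new, or watch, on input $\mathsf{skip}$, $\mathsf{mark}$, or $\mathsf{watch}$, respectively |
| new | old |
| old or wait | wait if $\beta=0$; hit if $\beta=1$ |
| hit | done |
| watch | watch |

On entering mode new, the module sets $c:=a$ and $g:=0$. In later rounds it keeps $c$ and increments $g$ modulo $3$.

A record is *marked* if its mode is neither idle nor watch. It is *final* if its mode is done, or if its mode is watch and $a$ is starred. It is *illegal* in any of three cases:

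- the letters output so far violate (L1);
- the mode is hit and $(c,a)\notin V$;
- the mode is old or wait, and $c=a=\#$.

**Pairs of records.** A pair $(z_1,z_2)$ is *bad* if one record is illegal or their current letters differ. It is a *request* if one of the following holds:

- it is bad;
- one of the modes is watch;
- one mode is new, the other is old, and the current letter is not $\#$.

It is an *escape* if one of the following holds:

- it is bad;
- both records are marked and, for some $\{i,j\}=\{1,2\}$ with $g_i=g_j+1$ in $\mathbb Z_3$, exactly one of "$z_i$ has mode done" and "$z_j$ has mode hit" is true.

**The rest of a round.** After its output, a module executes $\kappa$ ticks. It then passes through a fixed list of *slots*, leaving each by a tick. The list is the same in both modules. It has one slot for each request, followed by one slot for each escape.

In a slot belonging to $(z_1,z_2)$, module $i$ also has a $\mathsf{test}$ transition if and only if its record is $z_i$. This transition leads to a state $x_0$ in a request slot, and to a state $\bot$ in an escape slot.

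The tick leaving the last slot starts the next round, unless the record is final. In that case it leads to the state $x_\kappa$ of the chain
$$x_\kappa\xrightarrow{\mathsf{tick}}x_{\kappa-1}\xrightarrow{\mathsf{tick}}\cdots\xrightarrow{\mathsf{tick}}x_0\xrightarrow{\text{fault}}\bot\xrightarrow{\mathsf{tick}}\bot .$$
These states have no other transitions. We call $x_\kappa,\dots,x_0$ the *countdown*.

All rounds contain equally many ticks. Hence $\mathsf{test}$ is possible exactly when both modules are in a slot belonging to their actual pair of records. A request makes a fault possible one observation later. An escape makes an infinite non-faulty continuation possible.

Each local state either offers $\mathsf{tick}$ or offers a private event. So the plant is live, and so is every closed loop whose supervisors enable an output whenever one is due.

Non-faulty strings coincide with their observations. A module executes at most two private events between shared events. Therefore, a non-faulty string that leaves a module in the countdown is doomed. In particular, the uncontrolled plant is $0$-prognosable.

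Call a non-faulty string a *request string* if it ends with the later of the two outputs of a round played by both modules, and the resulting records form a request.

**Lemma 6.** *For a closed loop $K$ of $G(\mathcal M,\kappa)$, the following are equivalent:*

1. *$K$ is $1$-prognosable;*
2. *every request string of $K$ is doomed;*
3. *$K$ is $\kappa$-prognosable.*

*Proof.* (1 ⇒ 2) After a request string, only ticks are possible until the request slot of its pair is reached, because request slots precede escape slots. The string reaching that slot is $1$-critical, and hence doomed. So the request string is doomed too.

(2 ⇒ 3) Every fault is preceded by at least $\kappa$ ticks, so $\varepsilon$ is not $(\kappa-1)$-critical. Let $wv\in K$ be non-faulty, with $|v|\le\kappa$, and suppose it leaves some module in $x_0$. We must show that $w$ is doomed. This is clear if that module is already in the countdown after $w$.

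Otherwise, $v$ contains the $\mathsf{test}$ of a request slot, since reaching $x_0$ through $x_\kappa$ would take $\kappa+1$ ticks. The $\kappa$ events before this $\mathsf{test}$ are ticks of the same round, and at most $\kappa-1$ of them lie in $v$. So $w$ extends a request string and is doomed. Lemma 2 applies.

(3 ⇒ 1) This follows from Lemma 2. ∎

### C. Correctness and consequences

**Proposition 4.** *If a log exists, then $G(\mathcal M,\kappa)$ has a $\kappa$-solution. If an ultimately periodic log exists, then it has a finite-state $\kappa$-solution.*

*Proof.* In round $n$, let each supervisor enable the single output $(a_n,\beta)$. Here $\beta=1$ exactly when its module entered mode new in a round $j$ with $\nu(j)=n$. The closed loop is live. By (L1), (L3), and the definition of $\nu$, no record is illegal. Hence no bad pair occurs.

Consider a request string. If one module has mode watch, it keeps that mode. So no escape occurs in this or any later round, and the record of that module becomes final at the next starred letter.

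Otherwise, the modules were marked in rounds $j-1$ and $j$, with $a_j\ne\#$. The age of the earlier module exceeds that of the later one by $1$, and the reverse relation fails modulo $3$. The earlier module has mode done exactly in round $\nu(j-1)+1=\nu(j)$. This is exactly the round in which the later one has mode hit. Again no escape occurs, and a record becomes final.

In both cases, every sufficiently long continuation enters a countdown. The request string is thus doomed, and Lemma 6 applies.

For an ultimately periodic log, both $a_n$ and $\nu(n)-n$ are ultimately periodic in $n$. The supervisors then need only finite memory. ∎

**Proposition 5.** *If $G(\mathcal M,\kappa)$ has a $1$-solution, then a log exists.*

*Proof.* Fix an order on the outputs. Each infinite sequence of inputs determines a *run* of a supervised module: take the first enabled output in every round, and never take $\mathsf{test}$. A run ends after a round with a final record. Any run of $G_1$ and any run of $G_2$ combine into a behavior of $K$ through all the rounds that both play. The *idle run*, whose inputs are all $\mathsf{skip}$, has no final record.

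First, no run gets stuck for lack of an enabled output. Otherwise, take the earliest round in which this happens to some run, and pair that run with the idle run of the other module. Both reach this round. The other module can execute at most two more events, so $K$ is not live.

By Lemma 6, two runs that form a request in round $n$ have the following properties.

- **(a)** They form no escape in any round $n'\ge n$ that both play.
- **(b)** At least one of them reaches a final record.

Indeed, a failure of either property gives an infinite non-faulty continuation of the request string.

A bad pair is both a request and an escape, so by (a) none occurs. Thus the two idle runs output the same word $a_0a_1\cdots$, which satisfies (L1). Pairing any other run with an idle run shows that it outputs the same letters and has no illegal record.

Pair a run that enters mode watch in round $j$ with an idle run. By (b), a starred letter occurs at some position at least $j$. This proves (L2).

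It remains to prove (L3). We show by induction on $j$ that, in either module, a run marked in round $j$ has mode hit in round $\nu(j)$.

Suppose that $a_j=\#$. The run cannot have mode old or wait in round $\nu(j)$, since its record would be illegal. So it has mode hit in some round $n$ with $j<n\le\nu(j)$. Legality requires $(\#,a_n)\in V$, which forces $n=\nu(j)$.

Suppose that $a_j\ne\#$, so that $j\ge1$. Pair the run with a run of the other module marked in round $j-1$. They form a request in round $j$. By induction, the earlier run has mode done exactly in round $\nu(j-1)+1=\nu(j)$. By (a), the later run cannot have mode hit before that round. It therefore plays round $\nu(j)$, and by (a) it has mode hit there.

Legality of the records with mode hit now gives (L3). ∎

**Theorem 2.** *Fix $k\ge1$. For plants satisfying (A1) and (A2), the existence of a $k$-solution is $\Sigma^1_1$-complete, and the existence of a finite-state $k$-solution is $\Sigma^0_1$-complete. Both lower bounds hold under all of the following restrictions:*

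- *there are two modules and two shared events, both uncontrollable;*
- *the only unobservable events are faults, which are uncontrollable;*
- *every cycle of a module contains a shared event;*
- *the uncontrolled plant is live and $0$-prognosable.*

*Proof.* Liveness and the conditions of Lemma 2 are arithmetical in the supervisors. So the existence of a $k$-solution is a $\Sigma_1^1$ statement. For finite-state supervisors, $K$ is regular and these conditions are decidable. Enumerating Moore machines gives membership in $\Sigma^0_1$.

The plant $G(\mathcal M,k)$ satisfies the listed restrictions. By Lemma 5 and Propositions 4 and 5, it has a $k$-solution if and only if $\mathcal M$ has a recurring computation. This proves $\Sigma^1_1$-hardness.

For the finite-state problem, take a deterministic machine and modify it so that, on halting, it enters a new state $p_*$ and repeats its configuration forever. If the original machine halts, there is an ultimately periodic log, and hence a finite-state $k$-solution. Otherwise there is no log, and hence no $k$-solution at all. This reduces the halting problem to the finite-state problem. ∎

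**Corollary 1.** *For every $k\ge1$, the following hold for two-module plants satisfying (A1) and (A2).*

1. *Some plant has a $k$-solution, but none consisting of computable supervisors.*
2. *No computable function of the plant bounds the size of a smallest finite-state $k$-solution, when one exists.*
3. *No algorithm distinguishes plants with a $k$-solution from plants with a $0$-solution but no $1$-solution.*
4. *The existence of a $k$-solution remains undecidable under the promise that a monolithic supervisor can make the plant live and $k$-prognosable.*

*Proof.* 1) The plants with a computable $k$-solution form an arithmetical set, whereas those with a $k$-solution do not.

2) Such a bound would make the finite-state problem decidable.

3) The plant $G(\mathcal M,k)$ is of the first kind if $\mathcal M$ has a recurring computation, and of the second kind otherwise.

4) Regard the product as one module. Then $\Sigma_s=\emptyset$, so the promise is decidable by Theorem 1. If it fails, there is no $k$-solution, because local supervisors combine into a monolithic one. An algorithm for the promised instances would therefore contradict Theorem 2. ∎

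**Remark 2.** All controllable events of $G(\mathcal M,\kappa)$ are observable. Its local closed loops are thus exactly the nonempty, prefix-closed, controllable, and normal sublanguages of its modules. Theorem 2 therefore applies to the class of supervisors used in [1].

## VI. Conclusion

For modules without unobservable cycles that synchronize on common observable events, live modular active prognosis is decidable with no advance warning and undecidable with one step of it. Consequently, no terminating extension of the modular method of [1] to $k\ge1$ can be both sound and complete. The cause is that an alarm can become due without any module knowing it. Requiring local alarms removes this effect and restores decidability for every $k$. Decidability also holds with at most one shared event, so the numbers of modules, shared events, and warning steps in Theorem 2 are each minimal.

We have not shown that the doubly exponential bound of Theorem 1 is optimal, and we have not addressed maximal permissiveness.
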